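# Learning from a Window of Samples in Renewal Systems with Arbitrarily Long Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximizing a concave function of time averages in a renewal system whose statistics must be learned from the last $W$ frames. We ask whether learning becomes harder when the controller is offered very long frames that an optimal policy does not use. For the standard bisection rule it does. If frame sizes range over $[1,\kappa]$ with $\kappa$ large, the worst-case optimality gap has order $\min\{1,\sqrt{\ln\kappa/W}\}$, and no rule that computes a price of time from the samples does better. We then show that this loss is avoidable. An algorithm is developed that subtracts the logarithm of total duration from the sampled utility. Its gap is at most $8\sqrt{K/(W+1)}$, where $K$ is the peak-to-average frame size of an optimal policy. No bound on the other frame sizes is needed, and the number of attributes does not appear. The bound is optimal up to a universal constant, and $K$ cannot be replaced by any fixed moment. The result extends to time average constraints.

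## I. Introduction

Consider a controller that performs tasks one after another. At the start of each task it sees a menu of options, each with a duration and a vector of rewards. It seeks to maximize a function of the rewards earned per unit time, without knowing the distribution of the menus. Neely [1] gives a general framework for such *renewal systems*, together with a practical way to learn. A bisection routine finds the best reward per unit time on $W$ past samples, and that number is used as the price of time for the current decision. In the simulations of [1], very small $W$ works well, and raising the largest allowed idle time has almost no effect.

This paper asks whether the last observation is a general fact. Must $W$ grow when the controller is allowed longer frames, even if it has no use for them? There is reason to think so, because a time average weights each decision by its duration. An estimation error that occurs with probability $2^{-W}$ can dominate the average if it triggers a long enough frame.

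The answer has two parts. If the decision is made with a price computed from past samples, then $W$ must grow, however the price is estimated (Theorem 5). For general rules it need not (Theorem 1). The number of samples needed for a gap of $\epsilon$ is $\Theta(K/\epsilon^2)$, where $K$ describes only an optimal policy (Theorems 1 and 4). Our algorithm is not told the scale of any frame, so it cannot simply discard options that exceed a known length.

Prior work on learning in renewal systems uses bounds that hold for all available decisions. Work in [2] proves near-optimality with probability 1 without storing samples. Work in [3] obtains a gap of $O(1/\sqrt R)$ after $R$ frames for a single reward, with a matching converse. Its constants depend on the minimum mean frame size and on second moments under every policy. The algorithms in [4] and [5] treat constraints and concave utilities with optimal $O(1/\epsilon^2)$ adaptation time. They take the shortest and longest frame sizes as inputs, and their bounds grow polynomially with the latter. For tasks that are either accepted or rejected, [6] analyzes the sampled price with a growing window and obtains a regret bound proportional to the longest duration. Our bounds have none of these dependencies. On the other hand, our algorithm stores $W$ menus, and unlike [4], [5] it gives no guarantee for the $W$ frames that follow a change in distribution.

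We use two known techniques. The first is to solve a sampled problem that includes the current request, and to implement that request's part of the solution, as done for online packing in [7]. The second is the stability method of learning theory [8], [9], which is applied to saddle points and variational inequalities in [10], [11]. The usual stability bounds need every sample to have bounded influence, which fails here. The new step is a penalty under which the influence of a sample is proportional to the time that the solution assigns to it (Lemma 3). These times sum to the denominator of the time average, and so they cancel.

## II. Renewal System Model

Let $\mathcal R\subseteq\mathbb R^M$ be a compact convex set of reward rates. An *option* is a pair $(T,x)$ with frame size $T>0$ and attribute vector $x$ such that $x/T\in\mathcal R$. Sums and convex combinations of options are again options. A *menu* is a nonempty finite set of options.

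On each frame $r\in\{0,1,2,\ldots\}$, the controller observes a menu $A[r]$ and chooses $(T[r],x[r])\in A[r]$. The menus are independent and identically distributed (i.i.d.) with unknown distribution. This is the model with initial information in [1, Section V-C]. By randomizing, the controller can achieve any point of the convex hull $\operatorname{conv}A[r]$ in expectation.

### A. Optimization Objective

Let $\phi:\mathbb R^M\to\mathbb R$ be a concave utility function. We choose units so that $\mathcal R$ has Euclidean diameter at most $1$ and $\phi$ is $1$-Lipschitz. The *scalar problem* is the case $\mathcal R=[0,1]$, $\phi(\gamma)=\gamma$.

An *i.i.d. algorithm* uses only the current menu and independent randomness. We describe it by its conditional mean decision, a measurable function
$$b(A)=(T^*(A),x^*(A))\in\operatorname{conv}A .$$
We require $t^*\triangleq\mathbb E\{T^*(A)\}<\infty$ and define $\gamma^*\triangleq\mathbb E\{x^*(A)\}/t^*$. Let $util^{opt}$ be the supremum of $\phi(\gamma^*)$ over i.i.d. algorithms. No causal algorithm with finite mean frame sizes has a better ratio of expectations, because its expected decision on each frame is that of some i.i.d. algorithm, and such expectations form a convex set (see [1, Appendix A]).

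### B. Regularity Assumption

**Definition 1.** An i.i.d. algorithm is *$K$-regular* if $T^*(A)\le Kt^*$ with probability 1. A system is *$K$-regular* if some $K$-regular algorithm achieves $util^{opt}$.

Necessarily $K\ge1$. If all frame sizes lie in $[T^{min},T^{max}]$, then every i.i.d. algorithm is $(T^{max}/T^{min})$-regular. In general $K$ can be far smaller, because unused options play no role in the definition.

### C. Rules that Sample from the Past

Fix an integer $W\ge1$. A *$W$-sample rule* makes its decision on frame $r\ge W$ as a fixed measurable function of $A[r-W],\ldots,A[r]$ and fresh randomness. Its decisions form a stationary $W$-dependent sequence. Thus, when $\overline T\triangleq\mathbb E\{T[W]\}$ is finite,
$$\lim_{R\to\infty}\frac{\sum_{r<R}x[r]}{\sum_{r<R}T[r]}=\overline\gamma\triangleq\frac{\mathbb E\{x[W]\}}{\overline T}\qquad(w.p.1).$$
The *gap* of the rule is $util^{opt}-\phi(\overline\gamma)$. It lies in $[0,1]$.

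For the scalar problem, the *bisection rule* of [1] finds the root $\hat\theta$ of
$$val(\theta)\triangleq\frac1W\sum_{i=1}^W\ \max_{(T,x)\in A[r-i]}[x-\theta T],\tag{1}$$
and then maximizes $x-\hat\theta T$ over $A[r]$.

To see the effect of long frames, fix $\kappa\ge2$ and let the menus $\{(1,1)\}$ and $\{(1,0),(\kappa,\kappa/4)\}$ be equally likely. It is optimal never to use the long option, so $util^{opt}=1/2$ and $K=1$. If all $W$ samples are of the second kind, then $\hat\theta=1/4$ and the long option is taken when offered. It is therefore used with some probability $p\ge2^{-W-1}$, and
$$\overline\gamma=\frac{1/2+p\kappa/4}{1-p+p\kappa}\le\frac14+\frac{2^W}{\kappa}.$$
For every $W$, the rule loses half of the optimal reward as $\kappa\to\infty$. Adding the current menu to the sum in (1) does not change this conclusion.

## III. Utility Optimization from $W$ Samples

Fix a parameter $\lambda\in(0,1/4]$. We first replace $\phi$ by its Moreau envelope [12]:
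$$f(\gamma)\triangleq\max_{\zeta\in\mathbb R^M}\Big[\phi(\zeta)-\frac{\|\zeta-\gamma\|^2}{2\lambda}\Big].$$

**Lemma 1.** (Smoothing) The function $f$ is concave and differentiable, and $\phi\le f\le\phi+\lambda/2$. If $g=\nabla f(\gamma)$ and $g'=\nabla f(\gamma')$, then $\|g\|\le1$ and
$$(g-g')\cdot(\gamma'-\gamma)\ge\lambda\|g-g'\|^2.\tag{2}$$

*Proof:* It is standard that $f$ is concave and differentiable, and that $g$ is a supergradient of $\phi$ at the maximizer $\zeta=\gamma+\lambda g$. Hence $\|g\|\le1$. Monotonicity of supergradients gives $(g-g')\cdot(\gamma+\lambda g-\gamma'-\lambda g')\le0$, which is (2). The choice $\zeta=\gamma$ gives $f\ge\phi$, and the Lipschitz property gives $f-\phi\le\max_{z\ge0}[z-z^2/(2\lambda)]=\lambda/2$. ∎

### A. The Log-Duration Algorithm

Let $n=W+1$. The *Log-Duration Algorithm* takes the following steps on every frame $r\ge W$.

- (Window) List the menus $A[r-W],\ldots,A[r]$ in uniformly random order as $A_1,\ldots,A_n$.
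- (Sampled Problem) Choose $a_i=(T_i,x_i)\in\operatorname{conv}A_i$ for $i\in\{1,\ldots,n\}$ to maximize
$$f(X/S)-\lambda\ln S,\qquad\text{where }(S,X)\triangleq\sum_{i=1}^na_i.\tag{3}$$
- (Decision) If the current menu has position $j$ in the list, choose a random option from it with mean $a_j$.

A maximizer exists by continuity and compactness, and for each list length we fix a measurable choice of one. The random order only makes tie-breaking symmetric. Maximizing (3) is the same as minimizing $S\exp(-f(X/S)/\lambda)$. This is the perspective of a convex function, so the sampled problem is a convex program. The maximizing mixtures do not change if all options are multiplied by the same positive constant.

**Theorem 1.** (Algorithm Performance) Consider any menu distribution and any $K$-regular i.i.d. algorithm, with averages $t^*$ and $\gamma^*$. Then:

a) For every $\lambda\in(0,1/4]$, the Log-Duration Algorithm has $\overline T<\infty$ and
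$$\phi(\gamma^*)-\phi(\overline\gamma)+\lambda\frac{\overline T}{t^*}\le\frac{3\lambda}2+\frac{8K}{n\lambda}.\tag{4}$$

b) If $\lambda=\min\{1/4,\,2\sqrt{K/n}\}$, then
$$\phi(\overline\gamma)\ge\phi(\gamma^*)-8\sqrt{K/n}.$$
If in addition $\phi(\gamma^*)=util^{opt}$, then $\overline T\le5t^*$.

Thus, $64K/\epsilon^2$ samples give a gap of at most $\epsilon$ on every $K$-regular system. The bound on $\overline T$ shows that the window is also short in real time, since it spans at most $5Wt^*$ time units on average. If $K$ is unknown and $n\ge16$, the choice $\lambda=1/\sqrt n$ in (4) gives a gap of at most $10K/\sqrt n$ for all $K$ simultaneously.

### B. Stability of the Sampled Problem

Given a solution of (3), put $\gamma=X/S$ and $g=\nabla f(\gamma)$. Define the linear functions
$$\ell(T,x)\triangleq g\cdot(x-\gamma T)-\lambda T,\qquad u\triangleq S\,\ell .$$
For a linear function $v$, let $\|v\|_{\mathcal R}\triangleq\max_{\zeta\in\mathcal R}|v(1,\zeta)|$. Then $|v(T,x)|\le T\|v\|_{\mathcal R}$ for every option. Since $\gamma\in\mathcal R$ and $\|g\|\le1$, we have $\|\ell\|_{\mathcal R}\le1+\lambda$.

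**Lemma 2.** (Optimality Condition) Each $a_i$ maximizes $\ell$ over $\operatorname{conv}A_i$, and $\sum_i\ell(a_i)=-\lambda S$.

*Proof:* The derivative of (3) with respect to $(S,X)$ is $\ell/S$. It is nonpositive in every feasible direction $a-a_i$ with $a\in\operatorname{conv}A_i$. The identity holds because $X=\gamma S$. ∎

For the scalar problem, $\ell(T,x)=x-\theta T$ with $\theta=\gamma+\lambda$. The price of time therefore solves $\sum_i\max_{A_i}[x-\theta T]=-\lambda S$. This differs from (1) in that the current menu is included, and a window with a large total duration $S$ is held to a stricter standard.

The next lemma is deterministic. It is important that it concerns $u$ rather than $\ell$.

**Lemma 3.** (Influence of One Sample) Let $n\ge2$. Let $u^{(i)}$ be the function $u$ obtained from any solution of (3) with menu $A_i$ deleted. Then
$$\|u-u^{(i)}\|_{\mathcal R}\le4T_i/\lambda .$$

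*Proof:* Use primes for the problem with $A_i$ deleted. Define
$$\Delta=\gamma'-\gamma,\qquad d=|S-S'|,\qquad w=\sqrt{SS'}\,\|g-g'\|,\qquad N=\|u-u'\|_{\mathcal R}.$$
Both $(S,X)-a_i$ and $(S',X')$ belong to $\sum_{j\ne i}\operatorname{conv}A_j$. By Lemma 2, the first maximizes $\ell$ over this set and the second maximizes $\ell'$. Writing out these two comparisons gives
$$S'\,g\cdot\Delta\le\lambda(S'-S)-\ell(a_i),\tag{5}$$
$$-S\,g'\cdot\Delta\le\lambda(S-S')+\ell'(a_i).\tag{6}$$
Multiplying (5) by $S$, multiplying (6) by $S'$, and adding yields
$$\lambda(S-S')^2+SS'(g-g')\cdot\Delta\le(u'-u)(a_i).$$
Using (2), we obtain
$$\lambda(d^2+w^2)\le NT_i.\tag{7}$$

We next bound $N$ in terms of $d$ and $w$. Let $m=\min\{S,S'\}$ and $D=\lambda d+(1+\lambda)T_i$. The right-hand sides of (5) and (6) are at most $D$. Since $D\ge0$, it follows that $m\,g\cdot\Delta\le D$ and $m\,g'\cdot\Delta\ge-D$. For $\zeta\in\mathcal R$ we have the two expressions
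$$(\ell-\ell')(1,\zeta)=(g-g')\cdot(\zeta-\gamma')+g\cdot\Delta=(g-g')\cdot(\zeta-\gamma)+g'\cdot\Delta .$$
Use the first for an upper bound and the second for a lower bound. Because $m\|g-g'\|\le w$ and $\mathcal R$ has diameter at most 1, this gives $m\|\ell-\ell'\|_{\mathcal R}\le w+D$. Now
$$u-u'=(S-m)\ell-(S'-m)\ell'+m(\ell-\ell'),$$
and so, using $\lambda\le1/4$,
$$N\le(1+\lambda)d+w+D\le\tfrac32d+w+\tfrac54T_i .$$
By the Cauchy–Schwarz inequality and (7),
$$\tfrac32d+w\le\sqrt{\frac{13NT_i}{4\lambda}}\le\frac N2+\frac{13T_i}{8\lambda}.$$
Therefore $N\le 13T_i/(4\lambda)+5T_i/2\le4T_i/\lambda$. ∎

*Proof (Theorem 1):* The listed menus $A_1,\ldots,A_n$ are i.i.d. The position of the current menu is uniform and independent of the list. Hence
$$\overline T=\mathbb E\{S\}/n,\qquad\overline\gamma=\mathbb E\{S\gamma\}/\mathbb E\{S\}.$$
Let $b_i=b(A_i)$ be the decisions of the $K$-regular algorithm, and let $\bar b=t^*(1,\gamma^*)$ be their mean. By Lemma 2,
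$$\sum_i\ell(b_i)\le-\lambda S.\tag{8}$$
Since $\ell(b_i)\ge-(1+\lambda)T^*(A_i)$, this implies
$$S\le(1+1/\lambda)\sum_iT^*(A_i).\tag{9}$$
Thus $S$ is bounded with probability 1. The same holds when a menu is deleted, so all expectations in this proof are finite.

Compute $u^{(i)}$ from the fixed maximizer for the list without $A_i$. It is independent of $b_i$, and so $\mathbb E\{u^{(i)}(\bar b-b_i)\}=0$. Consequently
$$n\,\mathbb E\{u(\bar b)\}=\sum_i\mathbb E\{u(b_i)\}+\sum_i\mathbb E\{(u-u^{(i)})(\bar b-b_i)\}.$$
By (8), the first sum is at most $-\lambda\mathbb E\{S^2\}\le-\lambda(\mathbb E\{S\})^2$. By Lemma 3 and regularity,
$$|(u-u^{(i)})(\bar b-b_i)|\le\frac{4T_i}{\lambda}\big(t^*+T^*(A_i)\big)\le\frac{8Kt^*}{\lambda}T_i .$$
The values $T_i$ sum to $S$. Therefore
$$n\,\mathbb E\{u(\bar b)\}\le-\lambda(\mathbb E\{S\})^2+\frac{8Kt^*}{\lambda}\mathbb E\{S\}.\tag{10}$$
On the other hand, concavity of $f$ gives
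$$u(\bar b)=t^*S\,[g\cdot(\gamma^*-\gamma)-\lambda]\ge t^*S\,[f(\gamma^*)-f(\gamma)-\lambda].$$
Substituting this into (10) and dividing by $nt^*\mathbb E\{S\}$ yields
$$f(\gamma^*)-\frac{\mathbb E\{Sf(\gamma)\}}{\mathbb E\{S\}}+\lambda\frac{\overline T}{t^*}\le\lambda+\frac{8K}{n\lambda}.$$
Jensen's inequality with weights $S/\mathbb E\{S\}$, as in [1, Lemma 3], gives $\mathbb E\{Sf(\gamma)\}/\mathbb E\{S\}\le f(\overline\gamma)$. Since $f(\overline\gamma)\le\phi(\overline\gamma)+\lambda/2$ and $f(\gamma^*)\ge\phi(\gamma^*)$, part (a) follows.

To prove part (b), first suppose $n\ge64K$. Then $\lambda=2\sqrt{K/n}$, and the right-hand side of (4) equals $7\sqrt{K/n}=3.5\lambda$. This proves the utility bound. If $\gamma^*$ is optimal, then $\phi(\gamma^*)\ge\phi(\overline\gamma)$, and (4) also gives $\overline T\le3.5t^*$. Now suppose $n<64K$. The utility bound is trivial because $8\sqrt{K/n}>1$, and (9) with $\lambda=1/4$ gives $\overline T\le5t^*$. This last case also covers $n=1$. ∎

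## IV. Constraints and Growing Windows

### A. Time Average Constraints

Suppose the first $L$ coordinates of $x$ are penalties, and we require $\overline\gamma_l\le c_l$ for $l\in\{1,\ldots,L\}$. Let $\phi^{c}$ be the optimal utility of i.i.d. algorithms under these constraints. Define
$$h(\gamma)\triangleq\max\{0,\gamma_1-c_1,\ldots,\gamma_L-c_L\}.$$

**Theorem 2.** (Constraints) Suppose a $K$-regular algorithm satisfies the constraints and achieves $\phi^c$. Suppose also that some i.i.d. algorithm, not necessarily regular, satisfies every constraint with slack $s\in(0,1]$. Run the algorithm of Theorem 1(b) with utility $\psi=(s\phi-2h)/3$. Then
$$\phi(\overline\gamma)\ge\phi^c-\frac{24}{s}\sqrt{K/n},\qquad\overline\gamma_l\le c_l+24\sqrt{K/n}\quad\forall l\in\{1,\ldots,L\}.$$

*Proof:* This is the standard exact penalty argument. The achievable rate vectors form a convex set. Indeed, two i.i.d. algorithms with mean frame sizes $t_1,t_2$ receive time fractions $1-p$ and $p$ when they are mixed with probabilities proportional to $(1-p)/t_1$ and $p/t_2$.

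Given an achievable $\gamma$, mix it with the slack algorithm using $p=h(\gamma)/(h(\gamma)+s)$. The result is feasible and lies within distance $p\le h(\gamma)/s$ of $\gamma$. Hence
$$s\phi(\gamma)\le s\phi^c+h(\gamma).\tag{11}$$
The function $\psi$ is concave and $1$-Lipschitz, so Theorem 1(b) gives
$$s\phi(\overline\gamma)-2h(\overline\gamma)\ge s\phi^c-24\sqrt{K/n}.$$
The utility bound follows from $h\ge0$. Using (11) with $\gamma=\overline\gamma$ gives $h(\overline\gamma)\le24\sqrt{K/n}$. ∎

For example, in the task processing network of [1, Section VII], a frame consists of an active period of length between 1 and 3, followed by an idle period chosen in $[0,I^{max}]$. Idling produces no reward and uses no energy. Replacing the idle time of an i.i.d. algorithm by its mean therefore preserves all time averages, and makes the algorithm $3$-regular. The rates are bounded, and the constraints have a fixed slack for all $I^{max}\ge5$. Theorem 2 thus gives $O(1/\sqrt W)$ errors with constants that do not depend on $I^{max}$.

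### B. Convergence Time

The algorithm can also be run from frame $0$ using all past samples.

**Theorem 3.** (Growing Window) Consider a $K$-regular system, and let $t^*$ be the mean frame size of a $K$-regular optimal algorithm. On each frame $r\ge0$, use the algorithm of Theorem 1(b) with $n=r+1$. Let $\tau_R=\sum_{r<R}\mathbb E\{T[r]\}$ be the expected elapsed time. Then for all integers $R>0$,
$$\phi\left(\frac{\sum_{r<R}\mathbb E\{x[r]\}}{\tau_R}\right)\ge util^{opt}-36\sqrt{\frac{Kt^*}{\tau_R}}.$$

*Proof:* Let $t_r=\mathbb E\{T[r]\}$. Theorem 1(b) gives $t_r\le5t^*$, and so $\tau_{r+1}\le5t^*(r+1)$. It also shows that the rate vector $\mathbb E\{x[r]\}/t_r$ has gap at most
$$8\sqrt{K/(r+1)}\le8\sqrt{5Kt^*/\tau_{r+1}}.$$
Average these vectors with weights $t_r/\tau_R$. Concavity of $\phi$ and the inequality $\sum_{r<R}t_r/\sqrt{\tau_{r+1}}\le2\sqrt{\tau_R}$ give the result, since $16\sqrt5<36$. ∎

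Thus, the convergence time is governed by $Kt^*$, a bound on the frames of an optimal algorithm, rather than by the longest available frame.

## V. Converse Results

Both results in this section concern the scalar problem. The first shows that $K$ is the correct parameter. Its part (a) uses a two-distribution argument of the kind used in [3].

**Theorem 4.** (All Rules) Fix $W\ge1$ and any $W$-sample rule.

a) For every $K\ge2$, there is a $K$-regular system with frame sizes in $[1,K]$ on which the gap is at least $\frac1{900}\min\{1,\sqrt{K/W}\}$.

b) For every integer $j\ge2$, there is a system on which the gap is at least $1/4$, although an optimal i.i.d. algorithm satisfies $\mathbb E\{T^*(A)^j\}\le2(t^*)^j$.

*Proof:* See Appendix A. ∎

The second result shows that the bisection rule cannot be repaired by a better estimate of the price. A *price rule* is a $W$-sample rule that computes a real number $\theta$ from the $W$ past menus and independent randomness, and then maximizes $x-\theta T$ over the current menu. Ties may be broken in any way.

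Let $\mathcal C(\kappa)$ be the class of systems in which all frame sizes lie in $[1,\kappa]$ and some optimal i.i.d. algorithm has $T^*(A)\le2$. These systems are $2$-regular. Theorem 1 therefore gives a gap below $12/\sqrt W$ on $\mathcal C(\kappa)$ for every $\kappa$.

**Theorem 5.** (Price Rules) Fix $W\ge1$.

a) On every system in $\mathcal C(\kappa)$, the bisection rule has gap at most $\sqrt{2\ln(2e\kappa)/W}$.

b) Suppose $\kappa>16W+1$. Every price rule, even one that knows $\kappa$, has gap at least
$$\frac1{45}\min\left\{1,\sqrt{\frac1W\ln\frac{\kappa-1}{16W}}\right\}$$
on some system in $\mathcal C(\kappa)$.

*Proof:* See Appendix B. ∎

When $\kappa\ge(17W)^2$, we have $(\kappa-1)/(16W)\ge\sqrt\kappa$. In this range, the best worst-case gap of a price rule has order $\min\{1,\sqrt{\ln\kappa/W}\}$, and the bisection rule attains it.

## VI. Conclusion

We have determined, up to a constant factor, how many past samples are needed to optimize a renewal system. The number depends on the peak-to-average frame size of an optimal policy, and not on the other available frames. Rules that set a price of time in advance need an additional factor of order $\ln\kappa$, because time averages magnify their rare errors. Solving the sampled problem together with the current menu, with a logarithmic penalty on total duration, removes this factor. The method applies to concave utilities in any dimension and to time average constraints.

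## Appendix A — Proof of Theorem 4

*Part (a).* Let $k=K/2$ and $\delta=\frac1{10}\min\{1,\sqrt{K/W}\}$. For $\sigma\in\{+1,-1\}$, define a system as follows:

| Menu | Probability |
|---|---|
| $\{(1,1/2)\}$ | $1-1/k$ |
| $\{(k,k)\}$ | $(1/2+\sigma\delta)/k$ |
| $\{(k,0),(2k,k/2)\}$ | $(1/2-\sigma\delta)/k$ |

Let $\alpha_\sigma$ be the probability that the rule chooses $(2k,k/2)$, given that the current menu is the third. Both options in that menu have $x-T/2=-k/2$. Hence $\mathbb E\{x-T/2\}=\sigma\delta$ under every rule, and
$$\overline\gamma=\frac12+\frac{\sigma\delta}{\overline T},\qquad\overline T=2-\frac1k+\Big(\frac12-\sigma\delta\Big)\alpha_\sigma\in[1,3].$$
Every i.i.d. algorithm is $K$-regular, since its frames have size at most $K$ and mean at least 1. The optimal choices are $\alpha_+=0$ and $\alpha_-=1$. Because $1/2-\sigma\delta\ge2/5$ and $\overline T\le3$, the two gaps are at least $\frac{2\delta}{45}\alpha_+$ and $\frac{2\delta}{45}(1-\alpha_-)$.

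The relative entropy between the two menu distributions is at most their $\chi^2$ divergence, which is
$$\frac{4\delta^2}{k(1/4-\delta^2)}\le\frac{34\delta^2}K.$$
For $W$ samples the relative entropy is therefore at most $0.34$. Pinsker's inequality gives $|\alpha_+-\alpha_-|\le\sqrt{0.17}<1/2$. One of $\alpha_+$ and $1-\alpha_-$ is thus at least $1/4$, and the corresponding gap is at least $\delta/90$. ∎

*Part (b).* Fix a small $\epsilon>0$, depending only on $W$ and $j$. Let $B=\{(\epsilon,\epsilon),(1,1/2)\}$. Let $\alpha$ be the probability that the rule chooses $(1,1/2)$ when all $W+1$ menus equal $B$.

Suppose $\alpha\ge\epsilon$. Take the system whose only menu is $B$. The first option is optimal, with rate 1 and constant frame size. The gap of the rule is
$$\frac{\alpha/2}{\alpha+(1-\alpha)\epsilon}\ge\frac14.$$

Now suppose $\alpha<\epsilon$. Take the system with menu $\{(10W,0)\}$ with probability $q=\epsilon/W$, and menu $B$ otherwise. The rule chooses $(1,1/2)$ with probability at most $\alpha+Wq<2\epsilon$. Its mean reward is thus at most $2\epsilon$, while its mean frame size is at least $10\epsilon$. Hence $\overline\gamma\le1/5$.

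Always choosing $(1,1/2)$ from $B$ gives a rate that tends to $1/2$ as $\epsilon\to0$. Always choosing $(\epsilon,\epsilon)$ gives a rate of at most $1/10$, and mixtures give intermediate rates. For small $\epsilon$, the first of these algorithms is therefore optimal and the gap exceeds $1/4$. Its mean frame size $1-q+10\epsilon$ and its $j$th moment $1-q+q(10W)^j$ both tend to 1, which gives the moment condition. ∎

## Appendix B — Proof of Theorem 5

*Part (a).* Let $\theta^*=util^{opt}$, and let $(T^*,x^*)$ be an optimal i.i.d. algorithm with $T^*\le2$. The variable $\xi(A)=x^*(A)-\theta^*T^*(A)$ has mean zero and lies in $[-2\theta^*,2-2\theta^*]$.

The variable $\max_A[x-\theta^*T]$ is at least $\xi(A)$, and its mean is at most zero by optimality of $\theta^*$. The two are therefore equal with probability 1. It follows that $val(\theta^*)=\bar\xi$, the average of $\xi$ over the $W$ samples. All slopes of $val$ are at most $-1$, and so $|\hat\theta-\theta^*|\le|\bar\xi|$.

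Let $(\hat t,\hat x)$ be the conditional mean decision of the rule, given the samples. The current menu is independent of $\hat\theta$, so comparison with the optimal algorithm gives $\hat x-\hat\theta\hat t\ge(\theta^*-\hat\theta)t^*$. Since $t^*\le2\le2\hat t$,
$$\theta^*\hat t-\hat x\le(\theta^*-\hat\theta)(\hat t-t^*)\le|\bar\xi|\,\hat t .$$
Thus the gap is at most $\mathbb E_Q\{|\bar\xi|\}$, where $Q$ is the probability measure with density $\hat t/\mathbb E\{\hat t\}\le\kappa$. Hoeffding's inequality gives $\Pr[\bar\xi^{\,2}>z]\le2e^{-Wz/2}$. Therefore
$$\big(\mathbb E_Q\{|\bar\xi|\}\big)^2\le\mathbb E_Q\{\bar\xi^{\,2}\}\le\int_0^\infty\min\{1,2\kappa e^{-Wz/2}\}\,dz=\frac{2\ln(2e\kappa)}W.\qquad∎$$

*Part (b).* Define
$$\Lambda=\ln\frac{\kappa-1}{16W},\qquad\delta=\frac16\min\{1,\sqrt{\Lambda/W}\},\qquad\rho=\frac12-2\delta .$$
We use three menus:
$$G=\{(1,1)\},\qquad P=\{(1,0),(2,\rho)\},\qquad H=\Big\{\big(1,\tfrac12\big),\ \big(\kappa,\tfrac12+(\kappa-1)(\tfrac12-\delta)\big)\Big\}.$$
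In $P$ and $H$, the second option is the first followed by an *extension*, which earns reward at rate $\rho$ or $1/2-\delta$, respectively. A price rule can take the extension in $P$ only if $\theta\le\rho$. If $\theta\le\rho$, it must take the extension in $H$.

Let $\alpha_0$ and $\alpha_1$ be the probabilities that $\theta\le\rho$ when the samples are i.i.d. from $\{G,P\}$ with $\Pr[G]=1/2-3\delta$ and $\Pr[G]=1/2$, respectively. Under the second law, the likelihood ratio of one sample has second moment $1+36\delta^2$. The Cauchy–Schwarz inequality gives
$$\alpha_0^2\le(1+36\delta^2)^W\alpha_1\le e^{\Lambda}\alpha_1.\tag{12}$$

Suppose first that $\alpha_0\le1/2$. Take the system with menu $P$ with probability $p=1/2+3\delta\in[1/2,1]$, and menu $G$ otherwise. An algorithm with mean extension time $m$ per frame has rate
$$\frac12-3\delta+\frac{\delta m}{1+m}.$$
The optimum has $m=p$, and the system belongs to $\mathcal C(\kappa)$. The rule has $m\le p/2$, so its gap is at least
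$$\frac{\delta p}{(1+p)(2+p)}\ge\frac{2\delta}{15}.$$

Now suppose that $\alpha_0>1/2$. Take the system with menu $H$ with probability $1/(2W)$, and with $G$ and $P$ equally likely otherwise. Never extending gives rate $1/2$, and every extension has rate at most $1/2-\delta$. Never extending is thus optimal, and the system belongs to $\mathcal C(\kappa)$.

With probability at least $1/2$, none of the $W$ samples is $H$. Given this event, the samples are i.i.d. uniform on $\{G,P\}$. By (12), the mean extension time of the rule satisfies
$$m\ge(\kappa-1)\cdot\frac1{2W}\cdot\frac{\alpha_1}2\ge\frac{(\kappa-1)e^{-\Lambda}}{16W}=1 .$$
The gap is then at least $\delta m/(1+m)\ge\delta/2$. In both cases it is at least $2\delta/15$, which is the stated bound. ∎

## References

[1] M. J. Neely. Dynamic optimization and learning for renewal systems. arXiv:1011.5942, 2010.

[2] X. Wei and M. J. Neely. Opportunistic scheduling over renewal systems: An empirical method. arXiv:1606.03463, 2016.

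[3] M. J. Neely. Fast learning for renewal optimization in online task scheduling. *Journal of Machine Learning Research*, vol. 22, 2021.

[4] M. J. Neely. Adaptive optimization for stochastic renewal systems. arXiv:2401.07170, 2024.

[5] M. J. Neely. Adaptive utility optimization for stochastic renewal systems. arXiv:2610.14297, 2026.

[6] E. Boursier, T. Garrec, V. Perchet, and M. Scarsini. Making the most of your day: Online learning for optimal allocation of time. *Proc. NeurIPS*, 2021.

[7] T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking. Primal beats dual on online packing LPs in the random-order model. *Proc. ACM STOC*, 2014.

[8] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, vol. 2, 2002.

[9] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, vol. 11, 2010.

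[10] J. Zhang, M. Hong, M. Wang, and S. Zhang. Generalization bounds for stochastic saddle point problems. arXiv:2006.02067, 2020.

[11] E. Zhao, T. Chavdarova, and M. Jordan. Learning variational inequalities from data: Fast generalization rates under strong monotonicity. arXiv:2410.20649, 2024.

[12] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, vol. 93, 1965.
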